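\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\aname}{\textsf{G-CAC}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ba}{\boldsymbol{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

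\title{Coordination at Any Scale: An Actor-Critic Algorithm Whose\\ Sample Complexity Is Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Chen, Garcia and Hong showed that $N$ networked agents with partially shared policies reach an $\epsilon$-stationary solution with $\cO(\epsilon^{-5/2})$ samples, up to two constant error terms. Later work lowered the exponent of $\epsilon$, but for general rewards and dynamics the bounds still grow with $N$. We show that they need not. We give a decentralized actor-critic algorithm that uses $\cO(D^2\epsilon^{-3})$ samples under the original assumptions, where $D$ is the parameter dimension of a single agent. When the policies are smooth in their personalized parameters, as softmax output layers are, it uses $\cO(D^2\epsilon^{-5/2})$ samples. Neither bound depends on $N$, even logarithmically, and the agents may be coupled arbitrarily. For fixed $N$ the same algorithm has rate $\cO(\epsilon^{-2})$, and with rollout sampling both error terms vanish. The algorithm reshapes its gradient noise so that the noise preserves the distribution of a random initialization. An entropy inequality then bounds the cost of this noise uniformly in $N$. We also show that no bound that is uniform in $N$ can be smaller than order $\epsilon^{-2}$.
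\end{abstract}

\section{Introduction}

This paper concerns cooperative multi-agent reinforcement learning (MARL). A team of $N$ agents acts in a common environment, each agent receives a private reward, and the team maximizes the average return while communicating over a network. An agent has to infer the effect of its own action from a signal that all the others also influence. The variance of the joint policy gradient estimator therefore grows with $N$ \cite{kuba}, and the usual analysis of stochastic gradient ascent passes this growth on to the sample complexity. We ask whether a larger team really needs more samples.

{\bf Related Works.}
Decentralized actor-critic (AC) methods for networked agents were introduced in \cite{zhang18}. Our starting point is the Coordinated Actor-Critic (\textsf{CAC}) algorithm of Zeng, Chen, Garcia and Hong \cite{zeng}, in which each policy has a shared part and a personalized part. Their Theorem~1 bounds a squared stationarity measure by $\epsilon+\cO(\epsilon_{app}+\epsilon_{sp})$ after $\cO(\epsilon^{-5/2})$ samples. The two extra terms come from critic approximation and from a mismatch of sampling distributions. The constants contain powers of $N$ and the size of the joint action space.

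Without policy sharing, the complexity of decentralized AC is now $\widetilde\cO(\epsilon^{-2})$, by mini-batch methods \cite{chen,hairi} and by a single-timescale method \cite{luo}. Personalized federated AC is analyzed in \cite{wys}. Variance reduction gives $\cO(\epsilon^{-3/2})$ for decentralized policy gradient \cite{mdpgt,zhao}. Trajectory reuse gives $\widetilde\cO(\epsilon^{-1})$ for centralized policy gradient, with constants that involve the total dimension and the variance of the importance weights \cite{reuse}. When applied to $N$ coupled agents with separate policies, these analyses pay for the second moment of the joint score, which is of order $N$.

Better scaling is known under additional structure, such as local interactions \cite{qu,le} or an auxiliary guidance signal \cite{yang}. For tabular potential games with exact policy evaluation, iteration counts can be sublinear in $N$ \cite{alatur,cen}, and independent of $N$ in identical-interest games \cite{cen}. We know of no earlier sample complexity that is independent of $N$ for general parametrized policies and arbitrary coupling.

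{\bf Our Contributions.}
We propose a Gaussianized version of \textsf{CAC}, called \aname, and analyze it with the stationarity measure of \cite{zeng}. Let $D$ bound the parameter dimension of one agent.
\begin{itemize}
\item Under the assumptions and sampling model of \cite{zeng}, \aname\ needs
$\cO(\min\{D^2\epsilon^{-3},\,D\sqrt N\epsilon^{-2}\})$ samples. For policies that are smooth in the personalized part it needs $\cO(D^2\epsilon^{-5/2})$ samples. The two error terms enter squared, with coefficients independent of $N$ (Theorem~\ref{thm:main}).
\item With rollouts from the initial distribution, the same bounds hold with no error term, for any bounded critic and without a mixing assumption (Corollary~\ref{cor:roll}).
\item A bound that holds for all $N$ must be $\Omega(\epsilon^{-2})$, even when $D=1$ (Proposition~\ref{prop:lower}). So the rates $\epsilon^{-3/2}$ and $\epsilon^{-1}$ cannot be made independent of $N$.
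\end{itemize}
The advance over recent work is in the dependence on $N$. For a small team, variance reduction has the better exponent in $\epsilon$.

The main new tool is Lemma~\ref{lem:key}. It bounds the expected change of the return under a diffusion of the parameters by the square root of a relative entropy, with a constant free of $N$. The algorithm is related to stochastic gradient Langevin dynamics \cite{welling}, and to the use of nearly Gaussian mini-batch noise in \cite{das}. Approximate normality is not enough for our purpose, since small errors of the individual agents add up.

\section{Preliminaries}

The state space $\mathcal S$ and the joint action space $\mathcal A=\prod_{i=1}^N\mathcal A_i$ are finite. The transition kernel is $\mathcal P$, the initial distribution is $\eta$, and the discount factor is $\gamma\in(0,1)$. Agent $i$ observes the state, its own action and its own reward $r_i(s,\ba)$. We put $\bar r=\frac1N\sum_i r_i$. No structure is imposed on how $\mathcal P$ or $r_i$ depends on $\ba$. In communication round $k$ the agents are connected by a graph $\mathcal G_k$.

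The joint policy is $\pi_{\btheta}(\ba|s)=\prod_i\pi_i(a_i|s,\theta_i)$, where each $\theta_i$ ranges over a Euclidean space of dimension at most $D$. The objective is
\[
J(\btheta)=\sum_{l\ge0}\gamma^lJ_l(\btheta),\qquad J_l(\btheta)=\EE_{\btheta}[\bar r(s_l,\ba_l)],\quad s_0\sim\eta .
\]
Write $V_{\btheta}$ and $Q_{\btheta}$ for the value functions, $d_{\btheta}$ for the normalized discounted visitation measure, and $\mu_{\btheta}$ for the stationary distribution. Let $\psi_i=\nabla_{\theta_i}\log\pi_i$ and $\psi=(\psi_1,\dots,\psi_N)$. The policy gradient theorem reads
\begin{equation}\label{eq:pg}
\nabla J(\btheta)=\frac1{1-\gamma}\,\EE_{s\sim d_{\btheta},\,\ba\sim\pi_{\btheta}}\big[Q_{\btheta}(s,\ba)\psi(s,\ba)\big].
\end{equation}
As in \cite{zeng}, one sample is one transition of the whole system. We write $\sN$ for the standard Gaussian law in any dimension, and $\mathcal W_2$ for the quadratic Wasserstein distance.

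\section{The Proposed Gaussianized Coordinated Actor-Critic Algorithm}

\subsection{The Proposed Formulation}

Following \cite{zeng}, split $\theta_i=(\theta_i^s,\theta_i^p)$ into a shared and a personalized part, either of which may be empty. The problem is to maximize $J$ subject to $\theta_1^s=\dots=\theta_N^s$. With $\bar\theta^s=\frac1N\sum_i\theta_i^s$, the stationarity measure of \cite[Theorem 1]{zeng} is
\begin{equation}\label{eq:measure}
\cM(\btheta)=\sum_{i=1}^N\|\theta_i^s-\bar\theta^s\|^2+N\Big\|\frac1N\sum_{i=1}^N\nabla_{\theta_i^s}J(\btheta)\Big\|^2+\sum_{i=1}^N\|\nabla_{\theta_i^p}J(\btheta)\|^2 .
\end{equation}
This is a sum over the agents, and it does not become small merely because $N$ is large. For example, if the reward is the majority of $N$ binary votes drawn from personalized logistic policies, then $\cM$ is of constant order at the uniform policy.

On the feasible subspace we use the orthonormal coordinates
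\[
x=(x^0,x^1,\dots,x^N)=(\sqrt N\,\bar\theta^s,\theta_1^p,\dots,\theta_N^p),\qquad f(x)=J(\btheta).
\]
For a joint vector $v$ put $\Pi v=(N^{-1/2}\sum_iv_i^s,v_1^p,\dots,v_N^p)$. Then $\Pi\Pi^T=I$, $\nabla f=\Pi\nabla J$, and $\cM(\btheta)=\|\nabla f(x)\|^2$ at feasible points.

Fix any center $\bar x$ and any scale $\sigma>0$. The algorithm starts from the product distribution
\begin{equation}\label{eq:nu}
\nu(dx)\propto e^{-U(x)}dx,\qquad U(x)=\sum_j\log\cosh\frac{x_j-\bar x_j}{\sigma},
\end{equation}
where $j$ runs over scalar coordinates. Thus each coordinate is perturbed by order $\sigma$, and $\sigma$ depends on neither $N$ nor $\epsilon$. We use this law because it is log-concave and each $\partial_jU$ is bounded.

\subsection{The Proposed Algorithm}

The network assumptions are those of \cite{zeng}.

\begin{assumption}[Network Connectivity]\label{as:net}
For some integer $B$ and every $l\ge0$, the union of $\mathcal G_{lB},\dots,\mathcal G_{(l+1)B-1}$ is connected.
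\end{assumption}

\begin{assumption}[Weight Matrices]\label{as:weights}
Round $k$ uses a doubly stochastic matrix $W_k$. Its entries on the diagonal and on the edges of $\mathcal G_k$ are at least $c_W>0$, and its other entries vanish.
\end{assumption}

To \emph{gossip} a quantity means to apply the next $K$ matrices to the agents' values. Let $t_{\rm net}$ be the least integer such that every product of $t_{\rm net}$ consecutive matrices is within $1/2$ of $\bm1\bm1^T/N$ in spectral norm. It is at most a constant times $BN^2/c_W$ \cite{nedic}. The agents also hold a common random seed. Algorithm~\ref{alg:main} has two components, which we now describe.

\noindent{\bf Policy Evaluation.}
The critic is linear in features $\phi(s)$ and is fitted by least-squares temporal differences \cite{lstd}. From $b$ transitions, let $\widehat A$ be the average of $\phi(s)(\phi(s)-\gamma\phi(s'))^T$ and let $\widehat y_i$ be the average of $r_i\phi(s)$. With $c_A$ from Assumption~\ref{as:chain}, agent $i$ sets
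\begin{equation}\label{eq:lstd}
\omega_i=\widehat A^{-1}\widehat y_i\ \text{ if }\sigma_{\min}(\widehat A)\ge c_A/2,\qquad \omega_i=0\ \text{ otherwise}.
\end{equation}
Then $\|\omega_i\|\le R_\omega:=2R_{\max}/c_A$. On each of $b$ further transitions it computes
\begin{equation}\label{eq:td}
\delta_i(s,\ba,s')=r_i(s,\ba)+\gamma\phi(s')^T\omega_i-\phi(s)^T\omega_i,\qquad \widehat\delta_i=\frac{\delta_i(s,\ba,s')}{1-\gamma}.
\end{equation}
These signals are bounded by $C_\delta:=2(R_{\max}+2R_\omega)/(1-\gamma)^2$. The agents gossip them, as in \cite{hairi}, so no model of the team reward is needed.

\noindent{\bf Policy Optimization.}
Each averaged signal is rounded at random to a sign. Each score is replaced by a vector $\xi_i$, constructed as follows. Agent $i$ privately draws $a_i'\sim\pi_i(\cdot|s,\theta_i)$, which it does not execute, and $z\sim\sN$. It sets
\begin{equation}\label{eq:xi}
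v_i=\frac{\psi_i(s,a_i)-\psi_i(s,a_i')}{2C_\psi},\qquad
\xi_i=\begin{cases}\sgn\langle v_i,z\rangle\, z&\text{with probability }\|v_i\|,\\ z&\text{otherwise.}\end{cases}
\end{equation}
This is the sign-flip construction of skew-symmetric laws \cite{azzalini}. Given the state, $\xi_i$ is exactly standard Gaussian. Given also the action, its mean is proportional to the score.

The signed vectors are summed into a direction $G$ in Algorithm~\ref{alg:main}. Each coordinate $x_j$ then moves to $X_\tau$, where
\begin{equation}\label{eq:flow}
X_r=x_j-\int_0^r\frac1\sigma\tanh\frac{X_{r'}-\bar x_j}{\sigma}\,dr'+\frac r\tau\sqrt{2\tau}\,G_j+\sqrt2\,\beta_j(r),\qquad 0\le r\le\tau .
\end{equation}
The $\beta_j$ are fresh independent Brownian bridges on $[0,\tau]$ that vanish at both ends. For shared coordinates they come from the common seed. Equation~\eqref{eq:flow} is a noisy gradient step with a bounded weight decay, and solving it uses no samples. We take
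\begin{equation}\label{eq:steps}
L_J=\frac{R_{\max}(C_\psi^2+L_\psi)}{(1-\gamma)^2},\qquad \alpha=\frac1{2L_J},\qquad \tau=\frac{2\pi C_\psi^2C_\delta^2\alpha^2}{b}.
\end{equation}

\begin{algorithm}[t]
\caption{\it Gaussianized Coordinated Actor-Critic (\aname) Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} integers $T,b,K,n$. Draw $x_0\sim\nu$, using the common seed for the shared block.
\For{$t=0,\dots,T-1$}
\State {\bf Data Sampling:} draw $2b$ independent transitions $s\sim\mu_{\btheta_t}$, $\ba\sim\pi_{\btheta_t}$, $s'\sim\mathcal P(\cdot|s,\ba)$.
\State Agent $i$ computes $\omega_i$ from the first $b$, and $(\widehat\delta_{i,k},\xi_{i,k})_{k\le b}$ from the rest, by \eqref{eq:lstd}--\eqref{eq:xi}.
\State {\bf Consensus Step:} gossip $(\widehat\delta_{i,k})_{k\le b}$ to obtain $(\widetilde\delta_{i,k})_{k\le b}$.
\State $S_{i,k}=\sgn(\widetilde\delta_{i,k}/C_\delta-u_k)$, with independent $u_k\sim{\rm Unif}[-1,1]$ from the common seed.
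\State $G_i=(2b)^{-1/2}\sum_{k\le b}S_{i,k}\,\xi_{i,k}+Z_i/\sqrt2$, with private $Z_i\sim\sN$.
\State {\bf Consensus Step:} gossip $G_i^s$ to obtain $\widetilde G_i^s$.
\State Update $(\sqrt N\theta_i^s,\theta_i^p)$ by $n$ equal Euler steps of \eqref{eq:flow}, with direction $(\sqrt N\widetilde G_i^s,G_i^p)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We state two boundedness assumptions here. Appendix~\ref{app:assumptions} contains the remaining ones: bounded Lipschitz scores (Assumption~\ref{as:policy}), mixing and a nonsingular critic equation (Assumption~\ref{as:chain}), and an optional smoothness condition (Assumption~\ref{as:smooth}). Only the last goes beyond what is used in \cite{zeng}.

\begin{assumption}[Bounded Reward]\label{as:reward}
$|r_i(s,\ba)|\le R_{\max}$ for all $i,s,\ba$.
\end{assumption}

\begin{assumption}[Function Approximation]\label{as:features}
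$\|\phi(s)\|\le1$ for all $s$.
\end{assumption}

From now on $\cO(\cdot)$ hides only $\gamma$, $\sigma$, $R_\omega$ and the constants named in Assumptions \ref{as:reward}--\ref{as:smooth}. It hides no dependence on $N$, $D$, $|\mathcal S|$, $|\mathcal A|$ or the network.

The two propositions below concern the \emph{exact version} of Algorithm~\ref{alg:main}, in which gossip returns exact averages and \eqref{eq:flow} is solved exactly. Its iterates are feasible. Let $\cF_t$ be the history up to and including the critic of iteration $t$. Put $\bar\omega_t=\frac1N\sum_i\omega_i$ and $\bar\delta=\frac1N\sum_i\widehat\delta_i$, and define the mean actor direction
\[
m_t=\Pi\,\EE[\bar\delta\,\psi(s,\ba)\mid\cF_t].
\]
With $\omega^*(\btheta)$ the temporal-difference fixed point (Appendix~\ref{app:assumptions}), let
\[
\epsilon_{app}^2=\sup_{\btheta}\EE_{s\sim\mu_{\btheta}}\big(V_{\btheta}(s)-\phi(s)^T\omega^*(\btheta)\big)^2,\qquad
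\epsilon_{mis}=\sup_{\btheta}d_{TV}(\mu_{\btheta},d_{\btheta}).
\]
We begin with the critic. The proof is in Appendix~\ref{app:critic}.

\begin{proposition}\label{prop:critic}
Under Assumptions \ref{as:reward}--\ref{as:chain}, the exact version satisfies, for every $t$,
\[
\EE\|\bar\omega_t-\omega^*(\btheta_t)\|^2=\cO(1/b),\qquad
\EE\|m_t-\nabla f(x_t)\|^2=\cO(1/b+\epsilon_{app}^2+\epsilon_{mis}^2).
\]
\end{proposition}

For the actor, fix $b_0\ge\max\{1,4\pi C_\psi^2C_\delta^2\alpha^2/\sigma^2\}$ and consider three conditions on the batch size:
\begin{equation}\label{eq:batch}
\begin{aligned}
&\text{(a)}\quad b\ge b_0D^2T^2;\\
&\text{(b)}\quad b\ge b_0D^2T^{3/2}\ \text{ and Assumption~\ref{as:smooth} holds};\\
&\text{(c)}\quad b\ge b_0D\sqrt N\,T .
\end{aligned}
\end{equation}
Each of them implies $\tau\le\sigma^2/2$. The next result is proved in Appendix~\ref{app:actor}.

\begin{proposition}\label{prop:actor}
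Suppose Assumptions \ref{as:reward}--\ref{as:policy} and one condition in \eqref{eq:batch} hold, and the signals are bounded by $C_\delta$. Then the exact version satisfies
\[
\sum_{t<T}\EE\|\nabla f(x_t)\|^2=\cO\Big(1+\sum_{t<T}\EE\|m_t-\nabla f(x_t)\|^2\Big).
\]
If $m_t=\nabla f(x_t)$ for all $t$, then also $\frac1T\sum_{t<T}\EE f(x_t)\ge\EE f(x_0)-\cO(T^{-1}+b_0^{-1/2})$.
\end{proposition}

Under (a) or (b), the noise in one update has squared norm of order up to $ND/b$, which is unbounded as $N$ grows. The usual smoothness argument then gives no ascent at all. Our proof uses instead that the noise alone would leave $\nu$ invariant. The law of the iterate moves away from $\nu$ only through the signal, by an amount independent of $N$. Lemma~\ref{lem:key} shows that the noise costs little as long as this amount is controlled.

Combining the propositions and accounting for gossip and discretization gives the main result.

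\begin{theorem}[Convergence of the \aname\ Algorithm]\label{thm:main}
Suppose Assumptions \ref{as:net}--\ref{as:chain} and one condition in \eqref{eq:batch} hold. There are $K=\cO(t_{\rm net}\log(2NDTb))$ and $n$ polynomial in $N,D,T,b$ such that Algorithm~\ref{alg:main} satisfies
\[
\frac1T\sum_{t<T}\EE\,\cM(\btheta_t)=\cO(1/T)+\cO(\epsilon_{app}^2+\epsilon_{mis}^2).
\]
Hence, for $\epsilon\in(0,1)$, a uniformly random iterate has $\EE\cM\le\epsilon+\cO(\epsilon_{app}^2+\epsilon_{mis}^2)$ after
\begin{equation}\label{eq:complexity}
\cO\Big(\min\Big\{\frac{D^2}{\epsilon^{3}},\frac{D\sqrt N}{\epsilon^{2}}\Big\}\Big)\text{ samples},\qquad\text{or }\ \cO\Big(\frac{D^2}{\epsilon^{5/2}}\Big)\text{ samples under Assumption~\ref{as:smooth}}.
\end{equation}
\end{theorem}

Both error terms can be removed if the environment can be restarted from $\eta$. Algorithm~\ref{alg:roll} applies the random-horizon estimator of \cite{zkzb} to temporal-difference errors, so that the critic acts as a control variate. Its $b$ independent repetitions replace lines 3 and 4 of Algorithm~\ref{alg:main}.

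\begin{algorithm}[t]
\caption{\it Rollout Sampling Procedure}\label{alg:roll}
\begin{algorithmic}[1]
\State {\bf Input:} critics with $\|\omega_i\|\le R_\omega$, for any fixed $R_\omega$, computed by any rule from the transitions and rewards of earlier iterations.
\State From the common seed draw independent $H,H'\ge0$ with $\Pr(H\ge l)=\gamma^l$, $\Pr(H'\ge l)=\gamma^{l/2}$.
\State Run $\pi_{\btheta_t}$ from $s_0\sim\eta$ for $H+H'+1$ transitions.
\State Agent $i$ returns $\widehat\delta_i=\frac1{1-\gamma}\sum_{l=0}^{H'}\gamma^{l/2}\delta_i(s_{H+l},\ba_{H+l},s_{H+l+1})$, and $\xi_i$ from \eqref{eq:xi} at $(s_H,a_{i,H})$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Convergence under rollout sampling]\label{cor:roll}
Suppose Assumptions \ref{as:net}--\ref{as:policy} and one condition in \eqref{eq:batch} hold. With Algorithm~\ref{alg:roll}, and with $K,n$ of the orders given in Theorem~\ref{thm:main},
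\[
\frac1T\sum_{t<T}\EE\,\cM(\btheta_t)=\cO(1/T),\qquad \frac1T\sum_{t<T}\EE J(\btheta_t)\ge\EE J(\btheta_0)-\cO(T^{-1}+b_0^{-1/2}).
\]
The expected number of transitions needed for $\EE\cM\le\epsilon$ is bounded by \eqref{eq:complexity}.
\end{corollary}

The second inequality shows that stationarity is not obtained by giving up the return of the initial policy. Theorem~\ref{thm:main} and Corollary~\ref{cor:roll} are proved in Appendix~\ref{app:final}. Our last result, proved in Appendix~\ref{app:lower}, limits what any $N$-independent bound can achieve.

\begin{proposition}\label{prop:lower}
For every $N$ there is a family of problems with $D=1$ that satisfy Assumptions \ref{as:reward}--\ref{as:smooth} with absolute constants and have the following property. Any algorithm, even a centralized one, that uses at most $N^2$ transitions in expectation on each problem has $\EE\cM\ge1/(512N)$ on one of them. Here a draw from $\mu_{\btheta}$ counts as a transition. Taking $N=\lfloor1/(1024\epsilon)\rfloor$ shows that a sample complexity valid for all $N$ is $\Omega(\epsilon^{-2})$.
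\end{proposition}

\section{Conclusion}

A team whose members have policies of bounded dimension can find a stationary joint policy with a number of samples that does not depend on the size of the team. This holds for arbitrary coupling, partial parameter sharing and time-varying networks. The best $N$-independent exponent of $1/\epsilon$ remains open. Our results place it in $[2,5/2]$ for smooth policies and in $[2,3]$ in general.

\newpage
\appendix

\section{Technical Assumptions}\label{app:assumptions}

\begin{assumption}\label{as:policy}
The policies are positive. For all $i,s,a_i$, the map $\theta_i\mapsto\psi_i(s,a_i)$ is bounded in norm by $C_\psi$ and is $L_\psi$-Lipschitz.
\end{assumption}

These are bounds for one agent. They follow from the bounds on the joint score assumed in \cite{zeng}.

\begin{assumption}\label{as:chain}
There are $C_{\rm mix},c_A>0$ and $\lambda\in(0,1)$ such that, for all $\btheta$, the law of $s_l$ from any initial state is within $C_{\rm mix}\lambda^l$ of $\mu_{\btheta}$ in total variation, and
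\[
\sigma_{\min}(A(\btheta))\ge c_A,\qquad A(\btheta)=\EE_{s\sim\mu_{\btheta}}\big[\phi(s)(\phi(s)-\gamma\phi(s'))^T\big].
\]
\end{assumption}

The second condition follows from the uniform positive definiteness of $A(\btheta)$ used in \cite{zeng}. We put $\omega^*(\btheta)=A(\btheta)^{-1}\EE_{s\sim\mu_{\btheta},\,\ba\sim\pi_{\btheta}}[\bar r\,\phi(s)]$.

\begin{assumption}\label{as:smooth}
The partial derivatives of $\log\pi_i(a_i|s,\theta_i)$ of orders one to six in the coordinates of $\theta_i^p$ are continuous and bounded by a constant $C_6$.
\end{assumption}

Nothing further is required of the shared part. Assumption~\ref{as:smooth} holds when $\theta_i^p$ is a linear softmax layer on top of bounded shared features, because the derivatives of the log-partition function are cumulants of bounded variables.

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:smooth}
The gradients of $J$ and $f$ are $L_J$-Lipschitz and bounded in norm by $R_{\max}C_\psi/(1-\gamma)^2$. Moreover, if $\ba\sim\pi_{\btheta}(\cdot|s)$ given $s$, then every scalar random variable $Y$ satisfies
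\begin{equation}\label{eq:orth}
\|\EE[Y\psi(s,\ba)]\|\le C_\psi(\EE Y^2)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Given $s$, the $\psi_i$ are independent and centered, so $\EE\langle\psi,v\rangle^2\le C_\psi^2\|v\|^2$. Cauchy--Schwarz gives \eqref{eq:orth}. The sum $\Psi_l=\sum_{k\le l}\psi(s_k,\ba_k)$ is a martingale, so $\EE\langle\Psi_l,v\rangle^2\le(l+1)C_\psi^2\|v\|^2$. Thus $\nabla J_l=\EE[\bar r(s_l,\ba_l)\Psi_l]$ has norm at most $R_{\max}C_\psi\sqrt{l+1}$.

The joint score is $L_\psi$-Lipschitz, since its $i$th block depends only on $\theta_i$. For unit vectors $v,z$, the derivative of $\langle\nabla J_l,z\rangle$ along a line with direction $v$ is, almost everywhere,
\[
\EE\big[\bar r(s_l,\ba_l)\big(\langle\Psi_l,v\rangle\langle\Psi_l,z\rangle+\langle\partial_v\Psi_l,z\rangle\big)\big].
\]
Its absolute value is at most $R_{\max}(l+1)(C_\psi^2+L_\psi)$. Sum with weights $\gamma^l$. The bounds pass to $f$ because the coordinates $x$ are orthonormal.
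\end{proof}

Let $P_r$ be the semigroup of the diffusion $dX=-\nabla U(X)\,dr+\sqrt2\,dB$. Its generator is
\[
\cL=\Delta-\nabla U\cdot\nabla=\cL_0+\cL_1+\dots+\cL_N,
\]
where $\cL_i$ acts on the block $x^i$. Put $\cL^p=\sum_{i\ge1}\cL_i$. The blocks evolve independently. Block $i$ has a semigroup $P^i_r$ that is reversible for the marginal $\nu_i$ of $\nu$. We have $|\partial_jU|\le1/\sigma$ and $0\preceq\nabla^2U\preceq\sigma^{-2}I$. We use the following known facts.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] {\rm(\cite{talagrand})} In every dimension, $\mathcal W_2^2(\rho,\sN)\le2\KL(\rho\|\sN)$.
\item[(ii)] {\rm(\cite{bgl,wang})} Since $U$ is convex, $\KL(P_r(x,\cdot)\|P_r(y,\cdot))\le\|x-y\|^2/(4r)$. The same holds for each $P_r^i$.
\item[(iii)] $\mathcal W_2(\rho P_r,\nu)\le\mathcal W_2(\rho,\nu)$.
\item[(iv)] If $g$ is bounded and has a bounded Lipschitz gradient, then $\cL g$ is defined almost everywhere, is bounded, and $P_rg-g=\int_0^rP_{r'}\cL g\,dr'$.
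\end{enumerate}
\end{lemma}

Part (iii) follows by driving two solutions with the same Brownian motion. Part (iv) is It\^o's formula for mollifications of $g$; the limit is justified because $P_r(x,\cdot)$ has a density for $r>0$.

The next lemma says that the noise of the actor is exactly Gaussian, up to an error whose norm does not depend on $N$.

\begin{lemma}\label{lem:gauss}
In iteration $t$ of the exact version, let $G=\Pi(G_1,\dots,G_N)$. On an extension of the probability space,
\[
\sqrt{2\tau}\,G=\sqrt{2\tau}\,Z^\circ+\alpha m_t+e,\qquad \EE[\|e\|^2\mid\cF_t]\le2\tau,
\]
where $Z^\circ\sim\sN$ is independent of $\cF_t$ and of the bridges. Moreover,
\[
\KL(\Law(G|\cF_t)\,\|\,\sN)\le\frac{\alpha^2\|m_t\|^2}{2\tau}+1 .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_t$ and consider one actor sample. Given $v_i$, the vector $\xi_i$ has density $1+\|v_i\|\sgn\langle v_i,\cdot\rangle$ with respect to $\sN$, and mean $\sqrt{2/\pi}\,v_i$. Given $s$, the $v_i$ are independent and symmetric. Hence $(\xi_1,\dots,\xi_N)\sim\sN$, and so $\xi:=\Pi(\xi_1,\dots,\xi_N)\sim\sN$.

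All agents use the same sign $S$. Given the observed transitions, $S$ and $\xi$ are independent, with means $\bar\delta/C_\delta$ and $\Pi\psi/(\sqrt{2\pi}C_\psi)$. So $\EE[S\xi]=c_0m_t$, where $c_0=(\sqrt{2\pi}C_\psi C_\delta)^{-1}$. For every Borel set $E$,
\[
\Pr(S\xi\in E)\le\Pr(\xi\in E)+\Pr(-\xi\in E)=2\sN(E).
\]
Thus $\KL(\Law(S\xi)\|\sN)\le\log2$. By Lemma~\ref{lem:known}(i) we may write $S_k\xi_k=z_k+w_k$, where the pairs $(z_k,w_k)$ are i.i.d., $z_k\sim\sN$, $\EE\|w_k\|^2\le2$ and $\EE w_k=c_0m_t$. Put
\[
w=\frac1{\sqrt{2b}}\sum_kw_k,\qquad Z^\circ=\frac1{\sqrt{2b}}\sum_kz_k+\frac{\Pi(Z_1,\dots,Z_N)}{\sqrt2}.
\]
Then $Z^\circ\sim\sN$, $G=Z^\circ+w$, and $\EE\|w-\EE w\|^2\le1$. By \eqref{eq:steps}, $\sqrt{2\tau}\,\EE w=c_0\sqrt{\tau b}\,m_t=\alpha m_t$. This proves the first claim with $e=\sqrt{2\tau}(w-\EE w)$.

Given all pairs $(z_k,w_k)$, the vectors $G$ and $Z^\circ$ are Gaussian with covariance $I/2$ and means that differ by $w$. Their relative entropy is $\|w\|^2$. Joint convexity bounds $\KL(\Law(G)\|\sN)$ by $\EE\|w\|^2$, which gives the second claim.
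\end{proof}

The following inequality is the core of the analysis. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
For $1\le i\le N$, let $\cX_i$ be the intersection of an affine subspace of $\RR^{n_i}$ with the nonnegative orthant. Let $F$ be multilinear on $\prod_i\RR^{n_i}$, with $|F|\le1$ on $\prod_i\cX_i$. Let $x^i\mapsto p_i(x^i)\in\cX_i$ be bounded maps with bounded Lipschitz derivatives, such that $|\cL_ip_i|\le\Lambda p_i$ entrywise almost everywhere. Put $g=F(p_1,\dots,p_N)$ and $\nu^p=\bigotimes_{i\ge1}\nu_i$. Then $|\cL^pg|\le\Lambda\sqrt N$ almost everywhere, and every probability measure $\rho\ll\nu^p$ satisfies
\[
|\EE_\rho\,\cL^pg|\le9\Lambda\sqrt{\KL(\rho\|\nu^p)} .
\]
\end{lemma}

Applied to the return, it gives one estimate for each condition in \eqref{eq:batch}. See Appendix~\ref{app:gen} for the proof.

\begin{lemma}\label{lem:gen}
Under Assumptions \ref{as:reward} and \ref{as:policy}:
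\begin{enumerate}
\item[(a)] $|\EE_\rho\,\cL f|\le\cO(D)\big(1+\sqrt{\KL(\rho\|\nu)}\big)$ for every $\rho\ll\nu$.
\item[(b)] If Assumption~\ref{as:smooth} holds, then for every $\rho$ and $0<r\le\sigma^2$,
\[
|\EE_{\rho P_r}\cL f|\le\cO(D^{3/2})\Big(\mathcal W_2(\rho,\nu)+\sqrt{1+\log(\sigma^2/r)}\Big).
\]
\item[(c)] $|\cL f|\le\cO(D\sqrt N)$ almost everywhere.
\end{enumerate}
\end{lemma}

\section{Discussion: Convergence Results}

Our $\epsilon_{app}$ is the value-function part of the approximation error of \cite{zeng}. The reward part is absent because no reward model is fitted. By \cite[Lemma 4]{zeng}, $\epsilon_{mis}=\cO(\epsilon_{sp})$. Both of our errors are $\cO(1)$, so the error term of Theorem~\ref{thm:main} is also $\cO(\epsilon_{app}+\epsilon_{sp})$.

The independence of $N$ has costs that \textsf{CAC} does not incur. The bounds contain the local dimension $D$, and we do not claim that this can be avoided. The agents need a common seed. The initialization is random, and the return guarantee in Corollary~\ref{cor:roll} refers to $\EE_\nu f$, which can differ from $f(\bar x)$.

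Only the number of samples is independent of $N$. The algorithm uses $2KT$ communication rounds, which is $\cO(t_{\rm net}\epsilon^{-1}\log(2ND/\epsilon))$, with messages of $\cO(b+D)$ numbers. Its local computation is polynomial in $N$. The dependence of the number of rounds on $\epsilon$ matches that of \cite{chen}.

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

The proof has three steps. We first record a variance bound. We then run a jump process backward on each $p_i$, which lets us run it forward on $\rho$. Finally we compare $\EE_\rho\cL^pg$ with the entropy that this process dissipates. We write $F(y,p_{-i})$ when the $i$th argument is replaced by $y$.

\begin{proof}[{\bf Step 1}]
If $Y_i\in\cX_i$ are independent and bounded, then
\begin{equation}\label{eq:bessel}
\sum_i\Var\,F(Y_i,\EE Y_{-i})\le\Var\,F(Y)\le1 .
\end{equation}
Indeed, multilinearity gives $F(Y_i,\EE Y_{-i})=\EE[F(Y)|Y_i]$. After centering, these are projections of $F(Y)$ onto mutually orthogonal subspaces. Taking $Y_i=y_i\pm v_i$ with independent fair signs gives
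\begin{equation}\label{eq:signs}
\sum_iF(v_i,y_{-i})^2\le1\qquad\text{whenever }y_i\pm v_i\in\cX_i\text{ for all }i .
\end{equation}
Set $\cL_ip_i=0$ on the null set where it is undefined or violates the hypothesis. Since $\cL_i$ annihilates constants, $\cL_ip_i$ is parallel to the affine subspace that defines $\cX_i$. So \eqref{eq:signs} applies with $y_i=p_i$ and $v_i=\cL_ip_i/\Lambda$. As $\cL_ig=F(\cL_ip_i,p_{-i})$, Cauchy--Schwarz gives $|\cL^pg|\le\Lambda\sqrt N$.
\end{proof}

\begin{proof}[{\bf Step 2}]
Let $c=1/(3\Lambda)$ and $\ell_i=c\cL_ip_i$, so that $|\ell_i|\le p_i/3$. Define
\[
\sR_i=\int_0^\infty e^{-r}P^i_{cr}\,dr,\qquad \sA_i=\sR_i-I .
\]
The resolvent $\sR_i$ is a Markov kernel that is reversible for $\nu_i$. Lemma~\ref{lem:known}(iv) gives $\sR_i(p_i-\ell_i)=p_i$. Since $p_i-\ell_i\ge\frac23p_i$, it follows that $\sR_ip_i\le\frac32p_i$. Hence $|w|\le p_i$ implies $|\sA_iw|\le\frac52p_i$, entrywise.

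For $0\le u\le1/8$, define by the exponential series
\[
p_i^u=e^{-u\sA_i}p_i,\qquad \ell_i^u=e^{-u\sA_i}\ell_i,\qquad q_i^u=p_i^u-\ell_i^u .
\]
Since $e^{5/16}<3/2$, we have $|p_i^u-p_i|\le p_i/2$ and $|\ell_i^u|\le p_i/2\le p_i^u$. The operator $\sA_i$ annihilates constants, so the affine constraints are preserved. It also commutes with $\sR_i$. Therefore
\begin{equation}\label{eq:back}
p_i^u\pm\ell_i^u\in\cX_i,\qquad \sR_iq_i^u=p_i^u .
\end{equation}

Let $\varphi=d\rho/d\nu^p$. We may assume that $\varphi$ is bounded above and away from zero. Indeed, if the entropy is finite, the normalized truncations of $\varphi$ to $[1/k,k]$ converge in $L^1$ and in entropy, and $\cL^pg$ is bounded. Let $\mathsf K_u=\bigotimes_ie^{u\sA_i}$, which is a reversible Markov semigroup, and let $\varphi_u=\mathsf K_u\varphi$. Put $g_i=F(q_i^u,p_{-i}^u)$. By \eqref{eq:back} and multilinearity,
\[
\sA_ig_i=F(\ell_i^u,p_{-i}^u),\qquad \mathsf K_u\sA_ig_i=F(\ell_i,p_{-i})=c\,\cL_ig .
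\]
Reversibility now gives, for every $u\in[0,1/8]$,
\begin{equation}\label{eq:transfer}
c\,\EE_\rho\,\cL^pg=\sum_i\int\varphi_u\,\sA_ig_i\,d\nu^p .
\end{equation}
\end{proof}

\begin{proof}[{\bf Step 3}]
Let $x\sim\nu^p$. Given $x$, draw independent $y^i\sim\sR_i(x^i,\cdot)$, and let $x[i]$ be $x$ with block $i$ replaced by $y^i$. Each pair $(x,x[i])$ is exchangeable. Put
\[
\Delta_i=\sqrt{\varphi_u(x)}-\sqrt{\varphi_u(x[i])},\qquad \Delta_i'=g_i(x)-g_i(x[i]).
\]
By exchangeability, the $i$th term of \eqref{eq:transfer} equals
\[
-\tfrac12\EE\big[(\varphi_u(x)-\varphi_u(x[i]))\Delta_i'\big]=-\EE\big[\sqrt{\varphi_u(x)}\,\Delta_i\Delta_i'\big].
\]
For every $x$,
\[
\sum_i\EE[\Delta_i'^2\mid x]=\sum_i\Var\big(g_i(x[i])\mid x\big)+\sum_iF(\ell_i^u,p_{-i}^u)^2\le2 .
\]
Here the first sum is bounded by \eqref{eq:bessel} with $Y_i=q_i^u(y^i)$, whose mean is $p_i^u(x^i)$. The second is bounded by \eqref{eq:signs} and \eqref{eq:back}. Since $\EE\varphi_u(x)=1$, Cauchy--Schwarz yields
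\[
c^2(\EE_\rho\,\cL^pg)^2\le2\sum_i\EE\Delta_i^2 .
\]
The elementary inequality $(a-a')\log(a/a')\ge4(\sqrt a-\sqrt{a'})^2$, used as in \cite{dsc}, gives
\[
-\frac d{du}\int\varphi_u\log\varphi_u\,d\nu^p
=\frac12\sum_i\EE\Big[(\varphi_u(x)-\varphi_u(x[i]))\log\frac{\varphi_u(x)}{\varphi_u(x[i])}\Big]\ge2\sum_i\EE\Delta_i^2 .
\]
Integrate over $u\in[0,1/8]$. Relative entropy is nonnegative, so $c^2(\EE_\rho\cL^pg)^2/8\le\KL(\rho\|\nu^p)$. Since $3\sqrt8<9$, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem:gen}}\label{app:gen}

\begin{proof}[{\bf Parts (a) and (c)}]
By Lemma~\ref{lem:smooth}, the shared block contributes $|\cL_0f|\le DL_J+\|\nabla f\|\sqrt D/\sigma=\cO(D)$.

For the other blocks we use the sequence form of a strategy \cite{stengel}. Fix $x^0$ and a horizon $l$. Let $\cX_i$ consist of the nonnegative vectors $p$, indexed by histories $h=(s_0,a_{i,0},\dots,s_k,a_{i,k})$ with at most $l+1$ steps, such that
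\[
p[\emptyset]=1,\qquad \sum_{a_i}p[h,s,a_i]=p[h].
\]
Every such $p$ describes a history-dependent policy, which plays $a_i$ with probability $p[h,s,a_i]/p[h]$. Under these policies the expected reward at time $l$ is
\[
R_{\max}F(p_1,\dots,p_N):=\sum_{s_0,\ba_0,\dots,s_l,\ba_l}\eta(s_0)\prod_{k<l}\mathcal P(s_{k+1}|s_k,\ba_k)\;\bar r(s_l,\ba_l)\prod_ip_i[s_0,a_{i,0},\dots,s_l,a_{i,l}].
\]
So $F$ is multilinear and $|F|\le1$ on $\prod_i\cX_i$.

Take $p_i(x^i)[h]=\prod_k\pi_i(a_{i,k}|s_k,\theta_i)$. Then $f_l:=R_{\max}F(p_1,\dots,p_N)$ is $J_l$ in the coordinates $x$. Entrywise,
\[
\frac{|\cL_ip_i|}{p_i}=\big|\,\|\nabla\log p_i\|^2+\cL_i\log p_i\big|\le(l+1)^2C_\psi^2+(l+1)\big(DL_\psi+C_\psi\sqrt D/\sigma\big).
\]
Lemma~\ref{lem:key} therefore applies with $\Lambda=\cO(D(l+1)^2)$. Apply it to the conditional law of $(x^1,\dots,x^N)$ given $x^0$. By the chain rule, the mean conditional relative entropy is at most $\KL(\rho\|\nu)$. Jensen's inequality gives
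\begin{equation}\label{eq:horizon}
|\EE_\rho\,\cL^pf_l|\le9R_{\max}\Lambda\sqrt{\KL(\rho\|\nu)},\qquad |\cL^pf_l|\le R_{\max}\Lambda\sqrt N .
\end{equation}
Sum with weights $\gamma^l$. Termwise differentiation is allowed by the bounds in the proof of Lemma~\ref{lem:smooth}.
\end{proof}

\begin{proof}[{\bf Part (b)}]
For $k\le3$, the operator $\cL_i^k$ is a sum of $\cO(D^k)$ partial derivatives of order at most $2k$, with bounded coefficients. Under Assumption~\ref{as:smooth} there is thus $\Lambda_l=\cO(D(l+1)^2)$ such that $|\cL_i^kp_i|\le\Lambda_l^kp_i$ for $k=1,2,3$.

Let $c=1/(6\Lambda_l)$ and $\tilde p_i=(I-c\cL_i)^2p_i$. Then $\tilde p_i\ge\frac{23}{36}p_i$, so $\tilde p_i\in\cX_i$. Also $|\cL_i\tilde p_i|\le\frac{49}{36}\Lambda_lp_i\le3\Lambda_l\tilde p_i$. Let $\sR_i$ be the resolvent with this $c$, and let $\mathsf S=\bigotimes_{i\ge1}\sR_i^2$, which leaves $x^0$ unchanged. We have $\sR_i^2\tilde p_i=p_i$ and $\sR_i^2\cL_i\tilde p_i=\cL_ip_i$. Hence $\cL^pf_l=\mathsf S\cL^p\tilde f_l$ for $\tilde f_l=R_{\max}F(\tilde p_1,\dots,\tilde p_N)$. Applying \eqref{eq:horizon} to $\tilde f_l$ gives
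\begin{equation}\label{eq:smoothed}
|\EE_{\rho P_r}\cL^pf_l|\le27R_{\max}\Lambda_l\sqrt{\KL(\rho P_r\mathsf S\,\|\,\nu)} .
\end{equation}

Put $w=\mathcal W_2(\rho,\nu)$ and let $(x,y)$ be an optimal coupling of $\rho$ and $\nu$. The measures $\rho P_r\mathsf S$ and $\nu$ are the expectations of
\[
P_r^0(x^0,\cdot)\otimes\bigotimes_{i\ge1}P_r^i\sR_i^2(x^i,\cdot)\qquad\text{and}\qquad \nu_0\otimes\bigotimes_{i\ge1}P_r^i\sR_i^2(y^i,\cdot).
\]
Since $\sR_i^2=\int_0^\infty ue^{-u}P^i_{cu}\,du$, joint convexity and Lemma~\ref{lem:known}(ii) give
\[
\KL(\rho P_r\mathsf S\,\|\,\nu)\le\EE\,\KL(P_r^0(x^0,\cdot)\|\nu_0)+\frac{w^2}{4c}.
\]

It remains to bound the first term. Let $D_0\le D$ be the dimension of $x^0$, and let $U_0$ be its part of $U$. By Girsanov's theorem, $P_r^0(x^0,\cdot)$ has relative entropy at most $rD/(4\sigma^2)\le D/4$ with respect to the Gaussian with mean $x^0$ and covariance $2rI$. That Gaussian has density at most $(4\pi r)^{-D_0/2}$, and $\nu_0$ has density $(\pi\sigma)^{-D_0}e^{-U_0}$. Therefore
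\[
\EE\,\KL(P_r^0(x^0,\cdot)\|\nu_0)\le\frac D4+\frac D2\log\frac{\sigma^2}{r}+\EE_{\rho P_r}U_0 .
\]
The function $U_0$ is $(\sqrt D/\sigma)$-Lipschitz and $\EE_\nu U_0=\cO(D)$. So Lemma~\ref{lem:known}(iii) gives $\EE_{\rho P_r}U_0=\cO(D+w^2)$. Altogether, the relative entropy in \eqref{eq:smoothed} is $\cO(D)\big((l+1)^2w^2+1+\log(\sigma^2/r)\big)$. Sum \eqref{eq:smoothed} with weights $\gamma^l$ and add the bound on $\cL_0f$.
\end{proof}

\section{Proof of Proposition \ref{prop:critic}}\label{app:critic}

\begin{proof}
Condition on $\btheta_t$ and drop the index $t$. Each term of $\widehat A$ has Frobenius norm at most $2$, so $\EE\|\widehat A-A\|_F^2\le4/b$. The second case of \eqref{eq:lstd} thus has probability at most $16/(c_A^2b)$, and in that case the error is $\|\omega^*\|\le R_{\max}/c_A$. In the first case,
\[
\|\bar\omega-\omega^*\|\le\frac2{c_A}\Big\|\frac1N\sum_i\widehat y_i-\widehat A\omega^*\Big\| .
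\]
The vector on the right is an average of $b$ independent centered vectors of norm at most $R_{\max}(1+2/c_A)$. This proves the first claim.

Let $Y=\gamma(\phi(s')^T\bar\omega-V_{\btheta}(s'))$ and $\chi(s)=\EE_{\ba\sim\pi_{\btheta}}[Q_{\btheta}(s,\ba)\psi(s,\ba)]$. The score is centered given $s$, so \eqref{eq:pg} and \eqref{eq:td} give
\[
(1-\gamma)(m-\nabla f)=\Pi\big(\EE[Y\psi]+\EE_{\mu_{\btheta}}\chi-\EE_{d_{\btheta}}\chi\big),
\]
with $\bar\omega$ held fixed. Since $s'\sim\mu_{\btheta}$, we have $(\EE Y^2)^{1/2}\le\|\bar\omega-\omega^*\|+\epsilon_{app}$. By \eqref{eq:orth}, $\|\chi(s)\|\le C_\psi R_{\max}/(1-\gamma)$. Using \eqref{eq:orth} once more,
\[
(1-\gamma)\|m-\nabla f\|\le C_\psi\big(\|\bar\omega-\omega^*\|+\epsilon_{app}\big)+\frac{2C_\psi R_{\max}}{1-\gamma}\epsilon_{mis}.
\]
Square and take expectations.
\end{proof}

\section{Proof of Proposition \ref{prop:actor}}\label{app:actor}

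We compare one iteration with a gradient step followed by the diffusion $P_\tau$. We then bound the cost of the diffusion and sum over the iterations. Write
\[
\rho_t=\Law(x_t),\qquad \rho_t'=\Law(x_t+\alpha m_t),\qquad \Gamma=\sum_{t<T}\EE\|m_t\|^2 .
\]
By \eqref{eq:orth}, $\|m_t\|\le C_\psi C_\delta$.

\begin{proof}[{\bf Step 1}]
Use the decomposition of Lemma~\ref{lem:gauss}. The process $B_r=rZ^\circ/\sqrt\tau+\beta(r)$ is a standard Brownian motion independent of $\cF_t$. Let $X^\circ$ be the diffusion driven by $B$ and started at $x_t+\alpha m_t$, so that $\Law(X_r^\circ)=\rho_t'P_r$. The solution $X$ of \eqref{eq:flow} satisfies
\[
X_r-X_r^\circ=-\Big(1-\frac r\tau\Big)\alpha m_t+\frac r\tau e-\int_0^r\big(\nabla U(X_{r'})-\nabla U(X^\circ_{r'})\big)\,dr' .
\]
Since $\tau\le\sigma^2/2$, this gives $\sup_r\|X_r-X_r^\circ\|\le2(\alpha\|m_t\|+\|e\|)$. Substituting this bound at $r=\tau$ gives $\|x_{t+1}-X_\tau^\circ\|\le2\|e\|+2\tau\alpha\|m_t\|/\sigma^2$. Hence
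\begin{equation}\label{eq:close}
\EE\|x_{t+1}-X_\tau^\circ\|^2=\cO(\tau).
\end{equation}

Smoothness at $x_t$ and at $x_{t+1}$, with $\alpha=1/(2L_J)$, yields
\begin{align*}
f(x_t+\alpha m_t)&\ge f(x_t)+\frac\alpha2\|\nabla f(x_t)\|^2+\frac\alpha4\|m_t\|^2-\frac\alpha2\|m_t-\nabla f(x_t)\|^2,\\
f(x_{t+1})&\ge f(X_\tau^\circ)-\frac\alpha4\|\nabla f(x_{t+1})\|^2-\Big(\frac1\alpha+\frac{L_J}2\Big)\|x_{t+1}-X_\tau^\circ\|^2 .
\end{align*}
By Lemma~\ref{lem:known}(iv), the remaining change is
\[
I_t:=\EE f(X_\tau^\circ)-\EE f(x_t+\alpha m_t)=\int_0^\tau\EE_{\rho_t'P_r}\cL f\,dr .
\]
Summing these three relations gives, for every $k\le T$,
\begin{align}
\EE f(x_k)-\EE f(x_0)\ge{}&\frac\alpha4\sum_{t<k}\EE\big[\|\nabla f(x_t)\|^2+\|m_t\|^2\big]-\frac\alpha4\EE\|\nabla f(x_k)\|^2\nonumber\\
&-\frac\alpha2\sum_{t<k}\EE\|m_t-\nabla f(x_t)\|^2-\cO(T\tau)-\sum_{t<T}|I_t| .\label{eq:ascent}
\end{align}
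\end{proof}

\begin{proof}[{\bf Step 2}]
We show that each condition in \eqref{eq:batch} implies
\begin{equation}\label{eq:cost}
\sum_{t<T}|I_t|\le\cO(b_0^{-1/2})(1+\sqrt\Gamma).
\end{equation}

\emph{Condition (a).} If $(x_t,G)$ had law $\nu\otimes\sN$, then \eqref{eq:flow} would be the stationary diffusion and $x_{t+1}$ would have law $\nu$. Data processing, the chain rule, convexity and Lemma~\ref{lem:gauss} therefore give
\[
\KL(\rho_{t+1}\|\nu)\le\KL(\rho_t\|\nu)+\frac{\alpha^2\EE\|m_t\|^2}{2\tau}+1 .
\]
As $\rho_0=\nu$, we get $\KL(\rho_t\|\nu)\le\alpha^2\Gamma/(2\tau)+T$. Next compare the law of $(x_t,X_r^\circ)$ with $\nu(dx)P_r(x,dy)$. The same three tools and Lemma~\ref{lem:known}(ii) give, for $0<r\le\tau$,
\[
\KL(\rho_t'P_r\|\nu)\le\KL(\rho_t\|\nu)+\frac{\alpha^2\EE\|m_t\|^2}{4r}\le\frac{\alpha^2\Gamma}{r}+T .
\]
Integrating Lemma~\ref{lem:gen}(a) over $r$ gives $|I_t|\le\cO(D)(\tau\sqrt T+\sqrt{\tau\Gamma})$. Since $\tau=\cO(1/(b_0D^2T^2))$, \eqref{eq:cost} follows.

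\emph{Condition (b).} We have $\mathcal W_2(\rho_t',\nu)\le\mathcal W_2(\rho_t,\nu)+\alpha(\EE\|m_t\|^2)^{1/2}$. By \eqref{eq:close} and Lemma~\ref{lem:known}(iii), also $\mathcal W_2(\rho_{t+1},\nu)\le\mathcal W_2(\rho_t',\nu)+\cO(\sqrt\tau)$. Hence, for $t<T$,
\[
\mathcal W_2(\rho_t',\nu)\le\alpha\sqrt{T\Gamma}+\cO(T\sqrt\tau)\le\cO(\sqrt T)(1+\sqrt\Gamma).
\]
In Lemma~\ref{lem:gen}(b), bound the logarithmic term by $\cO(r^{-1/4})$ and integrate. This gives
\[
\sum_{t<T}|I_t|\le\cO(D^{3/2})\big(T^{3/2}\tau(1+\sqrt\Gamma)+T\tau^{3/4}\big).
\]
Since $\tau=\cO(1/(b_0D^2T^{3/2}))$, \eqref{eq:cost} follows.

\emph{Condition (c).} Lemma~\ref{lem:gen}(c) gives $\sum_t|I_t|=\cO(D\sqrt N\,T\tau)=\cO(1/b_0)$.
\end{proof}

\begin{proof}[{\bf Step 3}]
In all three cases $T\tau=\cO(1/b_0)$. Take $k=T$ in \eqref{eq:ascent} and recall that $f$ and $\|\nabla f\|$ are $\cO(1)$. The term $\sqrt\Gamma$ from \eqref{eq:cost} is absorbed by $\alpha\Gamma/8$ at the price of a constant. Thus
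\[
\sum_{t<T}\EE\|\nabla f(x_t)\|^2+\Gamma=\cO\Big(1+\sum_{t<T}\EE\|m_t-\nabla f(x_t)\|^2\Big),
\]
which is the first claim. If $m_t=\nabla f(x_t)$ for all $t$, both terms on the left are $\cO(1)$. Then \eqref{eq:ascent} and \eqref{eq:cost} give
\[
\EE f(x_k)\ge\EE f(x_0)-\frac\alpha4\EE\|\nabla f(x_k)\|^2-\cO(b_0^{-1/2}).
\]
Averaging over $k<T$ proves the second claim.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:roll}}\label{app:final}

\begin{proof}[{\bf Step 1: the exact version}]
For Algorithm~\ref{alg:main}, combine Propositions \ref{prop:critic} and \ref{prop:actor} and use $b\ge T$.

For Algorithm~\ref{alg:roll}, we have $s_H\sim d_{\btheta}$. The signals are bounded by $C_\delta$, because $1-\sqrt\gamma\ge(1-\gamma)/2$. Taking the expectation over $H'$ turns the weights $\gamma^{l/2}$ into $\gamma^l$, and the critic terms then telescope:
\[
\EE[\bar\delta\mid s_H=s,\ba_H=\ba]=\frac{Q_{\btheta}(s,\ba)-\phi(s)^T\bar\omega}{1-\gamma}.
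\]
By \eqref{eq:pg}, $m_t=\nabla f(x_t)$. Lemma~\ref{lem:gauss} and Proposition~\ref{prop:actor} use only that the actor samples are i.i.d.\ given $\cF_t$, that $\ba\sim\pi_{\btheta}(\cdot|s)$, and that the signals are bounded. So both claims of Proposition~\ref{prop:actor} apply. A rollout has expected length at most $3/(1-\gamma)$.

In both cases the expected number of transitions is $\cO(bT)$. Choosing $T$ of order $1/\epsilon$, the least admissible $b_0$, and the least $b$ allowed by \eqref{eq:batch} gives \eqref{eq:complexity}.
\end{proof}

\begin{proof}[{\bf Step 2: gossip and Euler steps}]
A product of $K$ consecutive weight matrices is within $\kappa=2^{-\lfloor K/t_{\rm net}\rfloor}$ of exact averaging. Put $\zeta=\kappa+n^{-1/2}$, and write ${\rm poly}$ for a quantity of order $(NDTb)^k$ with an absolute exponent $k$. We couple the actual run $\btheta_t$ with the exact run $\btheta_t^*$.

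The \emph{data} of an iteration are its transitions, the auxiliary actions $a_i'$, and the vectors $\xi_{i,k}$. Their law is ${\rm poly}$-Lipschitz in $\btheta$ for total variation, for the following three reasons.
\begin{itemize}
\item Bounded scores make each $\pi_i(\cdot|s,\theta_i)$ $C_\psi$-Lipschitz, and rollouts have expected length $\cO(1)$.
\item Let $M_{\btheta}$ be the state transition matrix. Under Assumption~\ref{as:chain}, the identity $\mu_{\btheta'}-\mu_{\btheta}=\sum_{l\ge0}\mu_{\btheta'}(M_{\btheta'}-M_{\btheta})M_{\btheta}^l$ shows that $\mu_{\btheta}$ is ${\rm poly}$-Lipschitz. This is needed only for Algorithm~\ref{alg:main}.
\item If $v,v'$ form the angle $\vartheta$, the densities of $\xi_i$ given $v$ and given $v'$ differ in $L^1(\sN)$ by at most $\big|\|v\|-\|v'\|\big|+2\min\{\|v\|,\|v'\|\}\vartheta/\pi\le2\|v-v'\|$.
\end{itemize}

Give both runs the same initialization, the same $u_k$ and $Z_i$, and the same bridges. Couple their data maximally in each iteration. Say that an iteration \emph{fails} if the data differ, or if some $S_{i,k}$ differs from the sign in the exact run. When all data so far agree, the critics and local signals agree, and $|\widetilde\delta_{i,k}-\bar\delta_k|\le\kappa\sqrt NC_\delta$ for all $i,k$. So, given no earlier failure, iteration $t$ fails with probability at most ${\rm poly}\cdot\|\btheta_t-\btheta_t^*\|+b\kappa\sqrt N$.

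The Euler stepsize is at most $\sigma^2$, so the drift step is nonexpansive in each coordinate. Changing the inputs $(x_j,G_j)$ to $(x_j',G_j')$ therefore changes the Euler output by at most
\begin{equation}\label{eq:euler}
|x_j-x_j'|+\sqrt{2\tau}\,|G_j-G_j'| .
\end{equation}
For the same reason, the Euler error on the inputs of the exact run is at most $\sigma^{-2}\int_0^\tau|X_r-X_{\lfloor r\rfloor}|\,dr$ in each coordinate, where $\lfloor r\rfloor$ is the preceding grid point. Since $\EE\sum_i\|G_i\|^2\le{\rm poly}$, this error has mean at most ${\rm poly}/\sqrt n$, and the error from gossiping $G_i^s$ has mean at most ${\rm poly}\cdot\kappa$. Summing over the iterations,
\[
\EE\big[\|\btheta_t-\btheta_t^*\|\,\bm1\{\text{no failure before }t\}\big]\le{\rm poly}\cdot\zeta,\qquad\text{and hence}\qquad\Pr(\text{some failure})\le{\rm poly}\cdot\zeta .
\]
By Lemma~\ref{lem:smooth}, $J$ and the two gradient terms of \eqref{eq:measure} are bounded and Lipschitz. Their expectations in the two runs thus differ by at most ${\rm poly}\cdot\zeta$.

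Finally, in the actual run all agents start from the same shared block and apply the same Euler map to it. By \eqref{eq:euler}, whether or not a failure occurs, $\|\theta_i^s-\theta_{i'}^s\|$ grows by at most $2\sqrt{2\tau}\,\kappa(\sum_k\|G_k^s\|^2)^{1/2}$ per iteration. So the first term of \eqref{eq:measure} has mean at most ${\rm poly}\cdot\kappa^2$. Choosing $\zeta\le1/(T\cdot{\rm poly})$ makes all these errors at most $1/T$. This requires $K=\cO(t_{\rm net}\log(2NDTb))$ and $n={\rm poly}$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}
We use Assouad's method. Let $\mathcal S=\{0,1\}$, $\gamma=1/2$, $\eta$ uniform and $r_i(s,\ba)=s$. There is no shared part. Agent $i$ plays $a_i=(a_i^1,a_i^2)\in\{\pm1\}^2$, whose entries are independent with means $\frac12\cos\theta_i$ and $\frac12\sin\theta_i$. For $u\in\{\pm1\}^N$ put
\[
\mathcal P_u(1|s,\ba)=\frac12+\frac1{8N}\sum_i(a_i^1+u_ia_i^2)\in\Big[\frac14,\frac34\Big].
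\]
The chain mixes in one step, so one transition simulates a draw from $\mu_{\btheta}$. With indicator features, Assumptions \ref{as:reward}--\ref{as:smooth} hold with absolute constants and $c_A=1/8$. Up to an additive constant, $J=\frac1{16N}\sum_i(\cos\theta_i+u_i\sin\theta_i)$. Hence
\[
\cM(\btheta)=\frac1{256N^2}\sum_i(1-u_i\sin2\theta_i).
\]
Flipping $u_i$ changes each transition probability by $1/(4N)$. Each transition then contributes at most $\frac{16}3(4N)^{-2}=1/(3N^2)$ to the relative entropy between the two observation laws, however the actions are chosen. By the chain rule and Pinsker's inequality, the total variation distance between these laws is at most $\sqrt{1/6}<1/2$. For uniform $u$, the output $\widehat{\btheta}$ therefore satisfies $\EE[u_i\sin2\widehat\theta_i]\le1/2$ for every $i$. So $\EE\cM(\widehat{\btheta})\ge1/(512N)$ on average over $u$, and hence for some $u$.
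\end{proof}

\end{document}
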